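\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Sd}{\mathcal S^d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Local minimizers of rank constrained least squares semidefinite programs in smoothed polynomial time under restricted injectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal difference-of-convex (DC) algorithms for rank constrained least squares semidefinite programming (RCLSSDP) are known to converge to stationary points, which need not be local minimizers. We show that local minimizers can be computed in smoothed polynomial time. Let $r$ be the rank bound. Suppose that the measurement map has norm at most one and is bounded below by $\sqrt\mu$ on symmetric matrices of rank at most $4r$, and that the data are an arbitrary vector $\bar b$ plus Gaussian noise of standard deviation $\sigma\le1$. With probability $1-\delta$, a randomized inexact proximal DC algorithm comes within $\varepsilon$ of a strict local minimizer of the given noisy instance. Its cost, counted in spectral decompositions and exact arithmetic, is $\log(2/\varepsilon)$ times a polynomial in the dimensions, $\|\bar b\|$, $1/\mu$, $1/\sigma$ and $1/\delta$. Nothing is assumed about saddle points or spurious minimizers. Without the noise the task is NP-hard, even for $r=1$, $\mu=2/9$ and $\varepsilon=1/3$. The algorithm moves the data along a random walk that ends at the given instance, and a martingale estimate shows that the iterates can spend little time near ill-conditioned stationary points.
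\end{abstract}

\section{Introduction}

The supervised distance preserving projection (SDPP) \cite{ZSC} reduces the dimension of covariates $x_i\in\mathbb R^d$ with responses $y_i$. It seeks $P\in\mathbb R^{d\times r}$ minimizing
\[
\sum_i\sum_{x_j\in\mathcal N(x_i)}\big(\|P^\top(x_i-x_j)\|^2-\|y_i-y_j\|^2\big)^2 ,
\]
where $\mathcal N(x_i)$ is a set of neighbors of $x_i$. In the variable $U=PP^\top$ this is a least squares problem over positive semidefinite matrices of rank at most $r$, that is, an RCLSSDP. Phase retrieval and positive semidefinite matrix sensing have the same form. Ding, Song and Yu \cite{DSY} solve it with the DC penalty of Gao and Sun \cite{GS} and an inexact proximal DC algorithm with a sieving test, and they show convergence to a stationary point of the penalized problem. This leaves two questions. Can one reach a point that is really a local minimizer? How many iterations does that take?

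Global guarantees are available for well-conditioned measurements. Nuclear norm minimization recovers low-rank matrices when the restricted isometry constant of order $2r$ is below $1/\sqrt2$ \cite{RFP,CZ}. The factored problem has no spurious local minimizers when that constant is small \cite{BNS}, and for noiseless rank-one recovery the sharp bound is $1/2$ \cite{ZSL}. See \cite{MZ,Mc} for recent landscape results. Smoothed analysis \cite{ST} gives polynomial guarantees for the factored problem when $r$ is at least of the order of the square root of the number of measurements \cite{BBJN,CM}. At such ranks the convex relaxation is exact. All of these results concern problems whose nonconvexity is harmless.

Much less is known for other problems. There are algorithms that target stronger first-order conditions \cite{PRA,LKB}. Perturbed gradient descent reaches an approximate second-order point in time polynomial in $1/\varepsilon$ \cite{JGNKJ}, but such a point can be far from every local minimizer unless a quantitative strict saddle property is assumed. After a generic linear perturbation, the critical points of a semialgebraic problem are nondegenerate \cite{DIL}, and damped proximal methods for weakly convex problems avoid the saddles \cite{DD}. Those theorems give no polynomial bound on the conditioning of the limit or on the time needed to reach it. In the worst case, even for quadratic programs, approximating a local minimizer is NP-hard \cite{AZ} and computing a KKT point is CLS-complete \cite{FGHS}.

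This paper makes three contributions. First, we prove that a strict local minimizer of the RCLSSDP can be computed with polynomially many operations per digit of accuracy, with high probability (Theorem~\ref{thm:main}). The assumptions are that the data carry Gaussian noise and that the measurement map is injective on matrices of rank at most $4r$. The noise level and the injectivity constant may both be inverse polynomial, and the rank is arbitrary. We know of no earlier polynomial bound for reaching a local minimizer at arbitrary rank without a favorable landscape. Second, we show that the same task is NP-hard without the noise (Theorem~\ref{thm:hard}). Third, we introduce the device behind the positive result, which is to run the DC algorithm while the data follow a random walk.

The device works as follows. Apart from a term that does not involve $U$, changing the data changes the objective by a martingale increment. The total descent of the algorithm therefore stays bounded, however finely the walk is divided. Near a saddle or a nearly flat direction, the iterates amplify the motion of the data and descend too much, so such points are visited only a small fraction of the time. A time reversal lets the walk end at the given instance. We never have to control all stationary points at once. The martingale estimate is similar in spirit to covariance bounds in stochastic localization \cite{El}, and linearizing the iteration while it stays in a small ball is a technique from the analysis of saddle escape \cite{JGNKJ}.

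We write $\Sd$ for the symmetric $d\times d$ matrices and $\|\cdot\|$ for the Frobenius or Euclidean norm. The $i$th largest and $i$th smallest eigenvalues of $X$ are $\lambda_i(X)$ and $\lambda_i^\uparrow(X)$. Its pseudoinverse is $X^\dagger$, its Ky Fan $r$-norm is $\|X\|_{(r)}$, and its projection onto the positive semidefinite cone is $[X]_+$. For $U\succeq0$, $P_U$ is the orthogonal projector onto $r$ leading eigenvectors of $U$, and $\Pi_U=I-P_U$.

\section{Rank constrained least squares and its local minimizers}

Let $1\le r<d$, let $\A:\Sd\to\mathbb R^p$ be linear, and let $b\in\mathbb R^p$. The RCLSSDP is
\begin{equation}\label{eq:P}
\min_{U\in\F}\ J_b(U)=\tfrac12\|\A U-b\|^2,\qquad \F=\{U\succeq0:\rank U\le r\}.
\end{equation}
We put
\[
G_b(U)=\A^*(\A U-b),\qquad \grad J_b(U)=G_b(U)-\Pi_UG_b(U)\Pi_U .
\]
At a feasible matrix of rank $r$, the latter is the gradient along the manifold of rank-$r$ matrices.

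\begin{assumption}[Restricted injectivity]\label{ass}
We have $\|\A X\|\le\|X\|$ for all $X\in\Sd$. There is $\mu>0$ such that $\|\A X\|^2\ge\mu\|X\|^2$ for all $X\in\Sd$ of rank at most $4r$.
\end{assumption}

\begin{remark}
The restricted isometry property of order $4r$ on $\Sd$, with \emph{any} constant $R_{4r}<1$, gives Assumption~\ref{ass} with $\mu=(1-R_{4r})/(2d)$ after $\A$ is divided by $\sqrt{2d}$. In the SDPP, the measurement matrices are $(x_i-x_j)(x_i-x_j)^\top$. The assumption holds after scaling if these span $\Sd$, but it can fail for sparse neighborhood graphs. It can be enforced on any instance by appending the rows of a ridge term $\frac\mu2\|U\|^2$ and rescaling. The noise in Theorem~\ref{thm:main} must then act on those rows as well.
\end{remark}

The DC approach replaces \eqref{eq:P} by
\begin{equation}\label{eq:DC}
\min_{U\succeq0}\ J_b(U)+c\big(\tr U-\|U\|_{(r)}\big).
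\end{equation}
A point $U\succeq0$ is stationary for \eqref{eq:DC} if it minimizes $J_b+c\ip{I-W}{\cdot}$ over the cone for some subgradient $W$ of $\|\cdot\|_{(r)}$ at $U$. This is a weak property. The zero matrix has it whenever $c\ge\|\A^*b\|$, although it is a local minimizer of \eqref{eq:P} only if $\A^*b\preceq0$.

In the worst case the gap between stationarity and local minimality cannot be closed efficiently unless $\mathrm{P}=\mathrm{NP}$. The following proof adapts the stable set reduction of Ahmadi and Zhang \cite{AZ}.

\begin{theorem}\label{thm:hard}
It is NP-hard to find a matrix within distance $1/3$ of a local minimizer of \eqref{eq:P}. This holds for rational instances with $r=1$ and $\|b\|\le\sqrt d$ that satisfy Assumption~\ref{ass} with $\mu=2/9$.
\end{theorem}

\begin{proof}
Take a graph on $\{1,\dots,n\}$ with adjacency matrix $A$, and an integer $1\le k\le n$. Let $M=(2k-1)(A+I)-2\mathbf 1\mathbf 1^\top$ and $K=4n^2$. Index $U$ by $0,\dots,n$ and put $z=(U_{11},\dots,U_{nn})$.

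The absolute row sums of the integer matrix $M$ are at most $K/2$. Hence $K\|U\|^2+z^\top Mz$ lies between $2n^2\|U\|^2$ and $6n^2\|U\|^2$, and it is a sum of polynomially many squares of forms $U_{ij}$ and $U_{ii}\pm U_{jj}$. Let these forms, divided by $3n$, be the rows of $\A$. Let $b$ be the least norm solution of $\A^*b=\frac49I$. The stated bounds hold, and a local minimizer exists by coercivity.

Write $U=tww^\top$ with $t\ge0$ and $\|w\|=1$, and let $x=(w_1^2,\dots,w_n^2)$. Up to an additive constant,
\[
18n^2J_b(U)=t^2(K+x^\top Mx)-2Kt .
\]
At a local minimizer, therefore, $t=K/(K+x^\top Mx)$, and $x$ locally minimizes $x^\top Mx$ on $\{x\ge0:\sum_ix_i\le1\}$.

If $x=0$, then $U_{00}=1$. In this case there is no stable set of size $k$, because its indicator vector would make the form negative.

If $x\ne0$, then $\hat x=x/\sum_ix_i$ locally minimizes $x^\top(A+I)x$ on the simplex. Let $v$ be the value, and let $A'$ be the submatrix of $A+I$ on the support of $\hat x$. Then $A'\hat x=v\mathbf 1$, and $A'$ is positive semidefinite on $\mathbf 1^\perp$. For adjacent $i,j$ in the support, $u=e_i-e_j$ satisfies $u^\top A'u=0$. Thus $A'u$ is a multiple of $\mathbf 1$, and it is zero because $(A'u)_i=0$. So the support induces a disjoint union of $q$ cliques, for some $q$, and $v=1/q$.

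It follows that $\hat x^\top M\hat x=(2k-1)/q-2\neq0$. Local minimality along the ray through $x$ forces this number to be negative and forces $\sum_ix_i=1$. Hence $U_{00}=0$, and there is a stable set of size $q\ge k$. An approximation of $U_{00}$ within $1/3$ thus decides the stable set problem.
\end{proof}

\section{Inexact proximal DC algorithm with drifting data}

\subsection{Algorithm framework}

From now on Assumption~\ref{ass} holds and the input is
\[
b=\bar b+\sigma g,\qquad g\sim N(0,I_p),\qquad 0<\sigma\le1 .
\]
The vector $\bar b$ is arbitrary and is not known to the algorithm. Let $\alpha>0$ be the proximal parameter and $\delta$ the allowed failure probability. The algorithm is given an integer
\[
\Lambda\ge\max\{100,\ d,\ p,\ \|\bar b\|,\ 1/\mu,\ 1/\sigma,\ 1/\delta,\ \alpha,\ 1/\alpha\}.
\]
For absolute positive integers $a_1,a_2$ determined in Section~\ref{sec:conv}, set
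\[
R=6\Lambda^2,\quad c=\Lambda^4,\quad \gamma=\Lambda^{-a_1},\quad \theta=\gamma^8,\quad N=\Lambda^{a_2},\quad h=\Lambda^{-4}N^{-1/2}.
\]

We use two kinds of step from $U$ to $V$ with data $b$. A \emph{DC step} returns any $V$ such that
\begin{equation}\label{eq:sub}
V=\argmin_{X\succeq0}\Big\{J_b(X)+c\ip{\Pi_U}{X}+\frac\alpha2\|X-U\|^2-\ip{\Delta}{X}\Big\}
\end{equation}
for some $\Delta\in\Sd$ with
\begin{equation}\label{eq:sieve}
\|\Delta\|\le\min\Big\{h^2,\ \frac\alpha2\|V-U\|\Big\}.
\end{equation}
This is the inexact subproblem of \cite{DSY} for \eqref{eq:DC}. The second bound in \eqref{eq:sieve} holds whenever their sieving test is passed.

A \emph{projection step} returns a nearest point of $\F$ to $U-\frac12G_b(U)$, found by truncating a spectral decomposition. Equivalently, $V$ minimizes
\begin{equation}\label{eq:model}
m(X)=\ip{G_b(U)}{X-U}+\|X-U\|^2
\end{equation}
over $\F$. This step moves the iterates away from stationary points of \eqref{eq:DC} such as the zero matrix above.

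\begin{algorithm}[Proximal DC algorithm with drifting data]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Independently draw $T$ uniformly from $\{1,\dots,N\}$ and $\xi_1,\dots,\xi_T$ from $N(0,I_p)$. Set $U_0=0$ and $b_0=b-h(\xi_1+\dots+\xi_T)$.
\item[Step 1.] For $k=1,\dots,T$, set $b_k=b_{k-1}+h\xi_k$. Obtain $U_k$ from $U_{k-1}$, with data $b_k$, by a DC step if $\lambda_r(U_{k-1})\ge\theta$ and by a projection step otherwise.
\item[Step 2.] For $k>T$, keep the data $b_T=b$ and repeat the kind of step used at $k=T$.
\end{description}
\end{algorithm}

All choices within a step, including eigenvectors and $\Delta$, are made by a fixed measurable rule from the current iterate and the current data. In particular, the steps do not look ahead along the walk.

Throughout, $O(x)$ denotes a quantity of norm at most $\Lambda^ax$ for some absolute constant $a$. Until $a_1$ is fixed at the end of Section~\ref{sec:def}, these exponents do not depend on $a_1$. They never depend on $a_2$ or on the window length $\ell$ used in Section~\ref{sec:full}.

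\subsection{Low rank structure of the iterates}

Call a pair $(U,b)$ \emph{bounded} if $U\in\F$, $\|U\|\le R$ and $\|b\|\le3\Lambda$. For such a pair, $\|G_b(U)\|+1\le2R$.

\begin{proposition}\label{prop:step}
Let $(U,b)$ be bounded, let $V$ result from either kind of step, and put $D=V-U$. Then $(V,b)$ is bounded and
\begin{equation}\label{eq:descent}
J_b(V)\le J_b(U)-\|D\|^2/(2\Lambda).
\end{equation}
For a DC step, also $\|D\|\le2\Lambda\|\grad J_b(U)\|$ and
\begin{equation}\label{eq:kkt}
G_b(V)V+c\,\Pi_UD+\alpha DV=\Delta V .
\end{equation}
If in addition $\lambda_r(V)\ge\theta/4$, then
\begin{equation}\label{eq:relerr}
\|\grad J_b(V)\|\le2\|G_b(V)P_V\|=O(\|D\|/\theta).
\end{equation}
\end{proposition}

\begin{proof}
Consider a DC step and write $\Pi=\Pi_U$. The optimality conditions say that
\[
Y=G_b(V)-\Delta+c\Pi+\alpha D
\]
satisfies $Y\succeq0$ and $YV=0$. Since $\Pi U=0$, this gives \eqref{eq:kkt}. Multiplying \eqref{eq:kkt} by $V^\dagger$ gives \eqref{eq:relerr}, once we know that $V\in\F$ and $\|V\|\le R$.

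We have $\ip YD=-\ip YU\le0$. By \eqref{eq:sieve},
\[
0\ge\ip{G_b(V)}D+c\ip\Pi V+\tfrac\alpha2\|D\|^2 .
\]
Convexity now yields \eqref{eq:descent}. Moreover $\ip{G_b(V)}D\ge\ip{G_b(U)}D$ and $\Pi G_b(U)\Pi+c\Pi\succeq0$. The same inequality therefore gives $0\ge\ip{\grad J_b(U)}D+\frac\alpha2\|D\|^2$, which proves the bound on $\|D\|$.

Consequently $\|G_b(V)-\Delta\|\le2R+4R\Lambda<c$. In the identity
\[
\alpha V=[\alpha U-G_b(V)+\Delta-c\Pi]_+,
\]
the matrix in brackets is thus negative definite on the range of $\Pi$. Hence $\rank V\le r$. From $\ip YV=0$ and Assumption~\ref{ass} we get $(\mu+\alpha)\|V\|\le3\Lambda+1+\alpha R$, so $\|V\|\le R$.

For a projection step, $J_b(V)\le J_b(U)+m(V)-\frac12\|D\|^2$ and $m(V)\le0$. Also $\|U-\frac12\A^*\A U\|^2\le(1-\frac34\mu)\|U\|^2$. Therefore
\[
\|V\|\le\|U-\tfrac12G_b(U)\|\le(1-\tfrac38\mu)R+\tfrac32\Lambda\le R.\qedhere
\]
\end{proof}

\subsection{Inexact solution of the subproblems}

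\begin{proposition}\label{prop:inner}
From a bounded pair, a DC step can be computed with $O(1)$, that is, polynomially many, spectral decompositions and applications of $\A$ and $\A^*$.
\end{proposition}

\begin{proof}
Let $\psi$ be the objective of \eqref{eq:sub} with $\Delta=0$, let $\hat V$ be its minimizer on the cone, and let $e=\|\hat V-U\|$. Proposition~\ref{prop:step} gives $e=O(1)$. Starting at $V_0=U$, iterate
\[
V_{i+1}=[V_i-\nabla\psi(V_i)/(1+\alpha)]_+ .
\]
This map contracts by the factor $1/(1+\alpha)$. The point $V_{i+1}$ solves \eqref{eq:sub} with $\Delta=(\A^*\A-\mathcal I)(V_{i+1}-V_i)$. We have $\|\Delta\|\le2(1+\alpha)^{-i}e$ and $\|V_{i+1}-U\|\ge(1-(1+\alpha)^{-i-1})e$. So \eqref{eq:sieve} holds after $O(\log(2/h))$ iterations, which is polynomial in $\Lambda$ for fixed $a_2$.
\end{proof}

This operation count is the one place where the hidden exponent may depend on $a_2$. It is not used in any of the estimates below.

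\section{Convergence analysis}\label{sec:conv}

\begin{theorem}\label{thm:main}
There are absolute constants $a_1,a_2,a$ with the following property. Let Assumption~\ref{ass} hold, and let $b=\bar b+\sigma g$ and $\Lambda$ be as in Section~3.1. With probability at least $1-\delta$ over $g$ and the random choices in Step~0, the iterates of Algorithm~\ref{alg} converge to a point $U^*\in\F$, and the following statements hold.
\begin{enumerate}
\item[(1)] $U^*$ is a strict local minimizer of \eqref{eq:P}. More precisely,
\[
J_b(U)\ge J_b(U^*)+\Lambda^{-a}\|U-U^*\|^2\quad\text{for all }U\in\F\text{ with }\|U-U^*\|\le\Lambda^{-a}.
\]
\item[(2)] If $\rank U^*<r$, then $U^*$ is the unique global minimizer of $J_b$ on the whole positive semidefinite cone.
\item[(3)] For every $\varepsilon\in(0,1]$, we have $\|U_k-U^*\|\le\varepsilon$ for all $k\ge\Lambda^a\log(2/\varepsilon)$. Each step can be computed with at most $\Lambda^a$ spectral decompositions and applications of $\A$ and $\A^*$.
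\end{enumerate}
\end{theorem}

The analysis has two parts, according to whether step $T$ is a projection step or a DC step.

\subsection{Rank deficient iterates}\label{sec:def}

Put $\eta=\gamma^3$. Call $U\succeq0$ a \emph{deficient point} for $b$ if
\[
\rank U<r,\qquad\|U\|\le R,\qquad G_b(U)\succeq-\eta I,\qquad\ip{G_b(U)}U\le\eta .
\]
Let $\mathcal B$ be the closed set of all $b$ that have a deficient point $U$ with $\lambda_r^\uparrow(G_b(U))\le\gamma$. The three propositions in this subsection hold whenever $a_1$ exceeds an absolute constant.

\begin{proposition}\label{prop:short}
Let $(U,b)$ be bounded with $\lambda_r(U)<\theta$, and suppose that a projection step from $U$ has length at most $\theta$. Let $U'$ be obtained from $U$ by setting $\lambda_r(U)$ to zero. Then $U'$ is a deficient point for every $b'$ with $\|b'-b\|\le\theta$.
\end{proposition}

\begin{proof}
The minimum of \eqref{eq:model} on $\F$ is at least $-2R\theta$. Let $E=-U'$, or let $E=ww^\top$ for a unit vector $w$. Then $X=U'+\sqrt\theta E$ belongs to $\F$, and $m(X)=\sqrt\theta\ip{G_b(U)}E+O(\theta)$. Hence $\ip{G_b(U)}E\ge-O(\gamma^4)$. Since $\|G_{b'}(U')-G_b(U)\|\le2\theta$, we obtain $\ip{G_{b'}(U')}E\ge-O(\gamma^4)\ge-\eta$.
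\end{proof}

The next result is a quantitative form of strict complementarity. We prove it by producing many disjoint images of $\mathcal B$, none much less likely than $\mathcal B$ itself.

\begin{proposition}\label{prop:margin}
$\PP(b\in\mathcal B)\le\Lambda^{-2}$.
\end{proposition}

\begin{proof}
Let $y(b)$ be the projection of $b$ onto the closed convex set $\mathcal K=\{y:\A^*y\preceq\eta I\}$. If $U\succeq0$ and $z=b-\A U\in\mathcal K$, the projection inequality gives
\begin{equation}\label{eq:proj}
\|z-y(b)\|^2\le\ip{\A U}{y(b)-z}\le\eta\tr U+\ip{G_b(U)}U .
\end{equation}
By Fubini's theorem we can fix $Z\in\Sd$ with $\|Z\|\le\gamma$ such that $\A^*y(b)+Z$ has simple eigenvalues for all $b$ in an open set $\Omega$ of full measure. For $b\in\Omega$, let $W(b)$ be the projector onto its $r$ leading eigenvectors. This is the gradient at $\A^*y(b)+Z$ of the convex function $\lambda_1+\dots+\lambda_r$. For $0\le t\le\Lambda^{-3}$, define
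\[
\Theta_t(b)=b+t\A W(b).
\]

\emph{The map $\Theta_t$ is injective and does not shrink volume.} If $\Theta_t(b)=\Theta_t(b')$, then firm nonexpansiveness of $y$ and monotonicity of gradients give
\[
\|y(b)-y(b')\|^2\le\ip{b-b'}{y(b)-y(b')}=-t\ip{W(b)-W(b')}{\A^*(y(b)-y(b'))}\le0 .
\]
Thus $W(b)=W(b')$, and $b=b'$. The map $\Theta_t$ is locally Lipschitz on $\Omega$. Since $y$ is also the gradient of a convex function, the derivative of $\Theta_t$ is almost everywhere of the form $I+tM_1M_2$ with $M_1,M_2\succeq0$. Its determinant is at least one.

Let $\mathcal B_0=\mathcal B\cap\Omega\cap\{\|b-\bar b\|\le\sigma\Lambda\}$. The map $\Theta_t$ moves points by at most $t\sqrt r\le\sigma\Lambda^{-3/2}$. On $\mathcal B_0$ it therefore lowers the Gaussian density by a factor of at most $2$. The area formula gives
\begin{equation}\label{eq:image}
\PP\big(b\in\Theta_t(\mathcal B_0)\big)\ge\tfrac12\PP(b\in\mathcal B_0).
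\end{equation}

\emph{Images for well separated values of $t$ are disjoint.} Take $b\in\mathcal B_0$ and a deficient point $U$ as in the definition of $\mathcal B$. Write $G=G_b(U)$ and $W=W(b)$. By \eqref{eq:proj}, $\A^*y(b)+Z=-G+O(\gamma)$. Hence
\[
\ip GW\le\sum_{i\le r}\lambda_i^\uparrow(G)+O(\gamma)\le O(\gamma).
\]
Put $\tilde b=\Theta_t(b)$ and $\tilde U=U+tW$. Then $\tilde b-\A\tilde U=b-\A U$, so a second use of \eqref{eq:proj} yields
\[
\A\tilde U=\tilde b-y(\tilde b)+O(\sqrt\gamma).
\]
We have $\rank\tilde U\le2r$. Also $\lambda_r(\tilde U)=t$, because $tW\preceq\tilde U\preceq U+tI$ and $\rank U<r$.

If the same $\tilde b$ lies in $\Theta_{t'}(\mathcal B_0)$, it gives a second such matrix $\tilde U'$. Assumption~\ref{ass} then implies
\[
|t-t'|\le\|\tilde U-\tilde U'\|\le\mu^{-1/2}\|\A(\tilde U-\tilde U')\|=O(\sqrt\gamma).
\]
Sum \eqref{eq:image} over a grid in $[0,\Lambda^{-3}]$ whose spacing is twice this bound. We get $\PP(b\in\mathcal B_0)=O(\sqrt\gamma)\le\Lambda^{-3}$. Finally, $\PP(\|g\|>\Lambda)\le\Lambda^{-3}$ because $p\le\Lambda$.
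\end{proof}

\begin{proposition}\label{prop:finishdef}
Let $b\notin\mathcal B$, let $U'$ be a deficient point for $b$, and put
\[
\mathcal L=\{V\succeq0:J_b(V)\le J_b(U')+\eta\}.
\]
Then $J_b$ has a unique minimizer $U^*$ on the positive semidefinite cone, and $\rank U^*<r$. There is $1\le K=O(1/\gamma)$ such that
\begin{equation}\label{eq:qg}
\|V-U^*\|^2\le K\big(J_b(V)-J_b(U^*)\big)\quad\text{if }V\succeq0\text{ and }\|V-U^*\|\le1 .
\end{equation}
In particular this holds on $\mathcal L$. Every projection step from $\mathcal L\cap\F$ multiplies $J_b-J_b(U^*)$ by at most $1-1/(4K)$.
\end{proposition}

\begin{proof}
If $\Pi$ is an orthogonal projector of rank $d-r+1$, then $X-\Pi X\Pi$ has rank less than $2r$. By Assumption~\ref{ass},
\begin{equation}\label{eq:split}
\|X\|=O\big(\|\A X\|+\|\Pi X\Pi\|\big)\qquad(X\in\Sd).
\end{equation}
Let $\Pi$ project onto $d-r+1$ leading eigenvectors of $G_b(U')$. As $b\notin\mathcal B$, we have $G_b(U')\succeq\gamma\Pi-\eta I$. For $V\succeq0$ with $\|V-U'\|\le1$, it follows that
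\[
J_b(V)-J_b(U')\ge\tfrac12\|\A(V-U')\|^2+\gamma\ip\Pi V-O(\eta).
\]
If also $V\in\mathcal L$, then $\A(V-U')=O(\gamma^{3/2})$ and $\|\Pi V\Pi\|\le\ip\Pi V=O(\gamma^2)$. The latter bound applies to $V=U'$ as well. By \eqref{eq:split}, $\|V-U'\|=O(\gamma^{3/2})\le\gamma/8$. Since $\mathcal L$ is convex, all of $\mathcal L$ lies within $\gamma/8$ of $U'$.

Hence a minimizer $U^*$ on the cone exists. Its gradient $G^*$ satisfies $G^*\succeq0$, $G^*U^*=0$ and $\lambda_r^\uparrow(G^*)\ge7\gamma/8$. Let $\Pi^*$ project onto $d-r+1$ leading eigenvectors of $G^*$. Then $\Pi^*U^*=0$, so $\rank U^*<r$. For $V\succeq0$,
\[
J_b(V)-J_b(U^*)\ge\tfrac12\|\A(V-U^*)\|^2+\tfrac\gamma2\|\Pi^*(V-U^*)\Pi^*\| .
\]
With \eqref{eq:split}, this proves \eqref{eq:qg} and uniqueness.

Let $U\in\mathcal L\cap\F$. The matrix $U-\frac12G_b(U)$ is within $\gamma/4$ of $U^*-\frac12G^*$, so it is negative definite on the range of $\Pi^*$. The projection step $V$ therefore minimizes \eqref{eq:model} over the whole cone. Comparing with $U+t(U^*-U)$ for $t\in[0,1]$ gives
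\[
J_b(V)-J_b(U^*)\le(1-t+Kt^2)\big(J_b(U)-J_b(U^*)\big).
\]
Take $t=1/(2K)$.
\end{proof}

We now fix $a_1$. From here on, powers of $1/\gamma$ and $1/\theta$ are absorbed into $O(\cdot)$.

\subsection{Full rank iterates}\label{sec:full}

For $U\in\F$ of rank $r$, let $\mathcal T_U=\{X\in\Sd:\Pi_UX\Pi_U=0\}$ be the tangent space. Define symmetric bilinear forms on $\Sd$ by
\begin{align*}
\mathcal H_{U,b}(X,Y)&=\ip{\A X}{\A Y}+2\tr\big(\Pi_UG_b(U)\Pi_U\,XU^\dagger Y\big),\\
\mathcal M_U(X,Y)&=\alpha\ip XY+2c\tr\big(\Pi_U\,XU^\dagger Y\big).
\end{align*}
On $\mathcal T_U$, the first is the Hessian of $J_b$ along the manifold. The second is the metric in which a DC step moves. If $(U,b)$ is bounded and $\lambda_r(U)\ge\theta/2$, then $\mathcal H_{U,b}+\mathcal M_U$ is positive definite, because $c>\|G_b(U)\|$. In that case we also have
\begin{equation}\label{eq:M}
\alpha\|X\|^2\le\mathcal M_U(X,X)\le K_0\|X\|^2,\qquad K_0=\alpha+4c/\theta=O(1).
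\end{equation}

We use two standard facts about matrices in $\F$ with $\lambda_r\ge\theta/4$. The maps $U\mapsto U^\dagger$ and $U\mapsto\Pi_U$ are $O(1)$-Lipschitz on this set. If $U$ and $V$ both belong to it and $X=V-U$ has norm at most $\theta/8$, then the Schur complement of $P_UVP_U$ in $V$ vanishes, so
\begin{equation}\label{eq:schur}
\Pi_UX\Pi_U=\Pi_UXU^\dagger X\Pi_U+O(\|X\|^3)=O(\|X\|^2).
\end{equation}

\begin{proposition}\label{prop:finishfull}
There is $K_1=O(1)$ with the following property. Let $(\bar U,b)$ be bounded with $\lambda_r(\bar U)\ge\theta/2$, and let $0<\omega\le1$. Suppose that
\[
\mathcal H_{\bar U,b}(X,X)\ge\omega\|X\|^2\ \text{ on }\mathcal T_{\bar U},\qquad\|\grad J_b(\bar U)\|\le\omega^2/K_1 .
\]
Then DC steps with data $b$, started at $\bar U$, converge to a matrix $U^*\in\F$ of rank $r$. The inequality
\[
J_b(U)\ge J_b(U^*)+\tfrac\omega4\|U-U^*\|^2
\]
holds at all iterates and at all $U\in\F$ within $\omega/K_1$ of $U^*$. Each step multiplies $J_b-J_b(U^*)$ by at most $1-\omega/K_1$.
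\end{proposition}

\begin{proof}
Let $\mathcal U=\{U\in\F:\|U-\bar U\|\le\varrho\}$ with $\varrho\le\theta/16$. For $U,V\in\mathcal U$ and $X=V-U$, equation \eqref{eq:schur} gives
\[
J_b(V)=J_b(U)+\ip{\grad J_b(U)}X+\tfrac12\mathcal H_{U,b}(X,X)+O(\|X\|^3).
\]
Here $\mathcal H_{U,b}=\mathcal H_{\bar U,b}+O(\varrho)$, and $X$ is within $O(\varrho\|X\|)$ of $\mathcal T_{\bar U}$. Take $\varrho$ to be $\omega$ divided by a sufficiently large fixed power of $\Lambda$. Then
\begin{equation}\label{eq:sc}
J_b(V)\ge J_b(U)+\ip{\grad J_b(U)}{V-U}+\tfrac\omega4\|V-U\|^2\qquad(U,V\in\mathcal U).
\end{equation}

Put $\zeta=\|\grad J_b(\bar U)\|$ and $\mathcal L=\{U\in\mathcal U:J_b(U)\le J_b(\bar U)\}$. By \eqref{eq:sc}, $\mathcal L$ lies within $4\zeta/\omega$ of $\bar U$, and so $\grad J_b=O(\zeta/\omega)$ on $\mathcal L$. For large $K_1$, this radius is at most $\varrho/4$. By Proposition~\ref{prop:step}, so is the length of a DC step from any iterate in $\mathcal L$. The iterates therefore remain in $\mathcal L$.

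A minimizer $U^*$ of $J_b$ on $\mathcal U$ lies in $\mathcal L$. It is thus a local minimizer on the manifold, and $\grad J_b(U^*)=0$. Applying \eqref{eq:sc} in both directions gives, for $V\in\mathcal U$,
\[
\tfrac\omega4\|V-U^*\|^2\le J_b(V)-J_b(U^*)\le\|\grad J_b(V)\|^2/\omega .
\]
If $V$ is the iterate following $U$, then \eqref{eq:relerr} and \eqref{eq:descent} bound the right-hand side by $O(1/\omega)\,(J_b(U)-J_b(V))$. The claims follow after enlarging $K_1$.
\end{proof}

It remains to show that Step~1 produces a point of this kind. We first study the \emph{forward process}. In it, $b_0\sim N(\bar b,\sigma^2I)$, the uniform time $T$ and the standard Gaussian vectors $\xi_1,\dots,\xi_{2N}$ are all independent. The rule of Step~1 is applied for $k=1,\dots,2N$, from $U_0=0$.

Put $D_k=U_k-U_{k-1}$. Let $\mathcal E_k$ be the event that $\|b_j\|\le3\Lambda$ for all $j\le k$, and let $\mathcal E=\mathcal E_{2N}$. On $\mathcal E_k$, Proposition~\ref{prop:step} applies to the first $k$ steps. The Gaussian tail bound for $b_0$ and Doob's inequality for the walk give
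\begin{equation}\label{eq:E}
\PP(\mathcal E^c)\le\Lambda^{-3}+2Nh^2p/\Lambda^2\le\Lambda^{-2}.
\end{equation}

\begin{proposition}\label{prop:energy}
In the forward process, $\EE\big[1_{\mathcal E}\|D_{T+j}\|^2\big]=O(h^2)$ for $0\le j\le N$.
\end{proposition}

\begin{proof}
Let $F_b=J_b-\frac12\|b\|^2$. Then $F_b(U)=O(1)$ at bounded pairs, and
\[
F_{b_k}(U_{k-1})=F_{b_{k-1}}(U_{k-1})-h\ip{\xi_k}{\A U_{k-1}} .
\]
Summing \eqref{eq:descent} gives, on $\mathcal E$,
\[
\frac1{2\Lambda}\sum_{k=1}^{2N}\|D_k\|^2\le O(1)+|S|,\qquad S=h\sum_{k=1}^{2N}1_{\mathcal E_{k-1}}\ip{\xi_k}{\A U_{k-1}} .
\]
The vector $\xi_k$ is independent of $(U_{k-1},1_{\mathcal E_{k-1}})$ and of the earlier terms. Hence $\EE S^2\le2Nh^2R^2\le1$. It follows that $\EE[1_{\mathcal E}\sum_k\|D_k\|^2]=O(1)$. The time $T$ is uniform and independent of the trajectory, so the required expectation is $O(1/N)=O(h^2)$.
\end{proof}

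Thus a typical step exceeds the motion of the data by at most a fixed power of $\Lambda$. We now show that a direction of small or negative curvature would amplify the motion by more than this.

Put $\rho=h^{3/4}$. For an integer $\ell\le N$, let $\mathcal Q$ be the event that $\mathcal E$ holds and
\[
\sum_{j=0}^\ell\|D_{T+j}\|\le\rho,\qquad h\sum_{j=1}^\ell\|\xi_{T+j}\|\le\rho,\qquad\|D_{T+\ell}\|<\frac{h\sqrt\ell}{12K_0}.
\]
By \eqref{eq:E}, Proposition~\ref{prop:energy} and Markov's inequality,
\[
\PP(\mathcal Q^c)\le\Lambda^{-2}+O(\ell h^{1/4})+O(1/\ell).
\]
Fix $\ell$ to be a power of $\Lambda$ for which the last term is at most $\Lambda^{-2}$. For all sufficiently large $a_2$, we then have $\ell\le N$, $\rho\le\theta/16$ and
\begin{equation}\label{eq:Q}
\PP(\mathcal Q^c)\le3\Lambda^{-2}.
\end{equation}

Let $\mathcal D$ be the event that all of the following hold:
\begin{itemize}
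\item $\mathcal E_T$ holds and $b_T\notin\mathcal B$;
\item step $T$ is a DC step with $\|D_T\|\le\rho$;
\item $\mathcal H_{U_T,b_T}(X,X)\le\ell^{-1}\mathcal M_{U_T}(X,X)$ for some nonzero $X\in\mathcal T_{U_T}$.
\end{itemize}

\begin{proposition}\label{prop:window}
If $a_2$ exceeds an absolute constant, then $\PP(\mathcal D)\le6\Lambda^{-2}$ in the forward process.
\end{proposition}

\begin{proof}
The event $\mathcal D$ is determined by $T,b_0,\xi_1,\dots,\xi_T$. Condition on values of these variables for which it occurs. We show that $\mathcal Q$ has conditional probability at most $1/2$. Then $\PP(\mathcal D)\le2\PP(\mathcal Q^c)$, and \eqref{eq:Q} finishes the proof.

Write $\bar U=U_T$, $P=P_{\bar U}$, $\Pi=\Pi_{\bar U}$ and $\hat G=\Pi G_{b_T}(\bar U)\Pi$. Let $\mathcal H$ and $\mathcal M$ be the two forms at $(\bar U,b_T)$. We have $\lambda_r(\bar U)\ge\theta-\rho$. By \eqref{eq:relerr},
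\begin{equation}\label{eq:Ghat}
G_{b_T}(\bar U)=\hat G+O(\rho).
\end{equation}
On $\mathcal Q$, the iterates $U_{T-1},\dots,U_{T+\ell}$ lie within $\rho$ of $\bar U$, and $b_T,\dots,b_{T+\ell}$ lie within $\rho$ of $b_T$.

\emph{On $\mathcal Q$, steps $T+1,\dots,T+\ell$ are DC steps.} Otherwise Proposition~\ref{prop:short} gives a deficient point $U'$ for $b_T$ with $\|U'-\bar U\|\le2\theta$. The matrix $\hat G$ vanishes on an $r$-dimensional subspace. So \eqref{eq:Ghat} gives
\[
\lambda_r^\uparrow(G_{b_T}(U'))\le2\theta+O(\rho)\le\gamma,
\]
which contradicts $b_T\notin\mathcal B$.

\emph{Linearization on $\mathcal Q$.} Let $T<k\le T+\ell$ and $G_k=G_{b_k}(U_k)$. Then
\[
G_kU_k-G_{k-1}U_{k-1}=\A^*(\A D_k-h\xi_k)\,U_k+G_{k-1}D_k .
\]
Subtract the identities \eqref{eq:kkt} for steps $k$ and $k-1$. The quantities $D_k$, $D_{k-1}$ and $h\xi_k$ have norm at most $\rho$, and the errors $\Delta$ have norm at most $h^2\le\rho^2$. Freezing the coefficients at time $T$ therefore gives
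\begin{equation}\label{eq:lin}
\big[\A^*(\A D_k-h\xi_k)+\alpha(D_k-D_{k-1})\big]\bar U+\hat GD_k+c\,\Pi(D_k-D_{k-1})=O(\rho^2).
\end{equation}

Let $\nu$ be the least eigenvalue of $\mathcal H$ relative to $\mathcal M$ on $\mathcal T_{\bar U}$, and let $Y$ be a corresponding eigenvector with $\|Y\|=1$. Both are fixed by the conditioning, and $-1<\nu\le1/\ell$. Put $L=(I-\frac12P)Y\bar U^\dagger$. Then $L=O(1)$ and $L\bar U+\bar UL^\top=Y$. Hence, for symmetric $X$ and symmetric $B=\Pi B\Pi$,
\[
2\ip{X\bar U}L=\ip XY,\qquad 2\ip{BX}L=2\tr(BX\bar U^\dagger Y).
\]
Taking the inner product of \eqref{eq:lin} with $2L$ yields
\[
\mathcal H(D_k,Y)+\mathcal M(D_k-D_{k-1},Y)=h\ip{\xi_k}{\A Y}+O(\rho^2).
\]
By \eqref{eq:schur}, $D_k$ is within $O(\rho^2)$ of $\mathcal T_{\bar U}$. So the numbers $u_j=\mathcal M(D_{T+j},Y)$ satisfy
\begin{equation}\label{eq:ar}
(1+\nu)u_j=u_{j-1}+h\ip{\xi_{T+j}}{\A Y}+O(\rho^2),\qquad1\le j\le\ell .
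\end{equation}

\emph{Amplification.} Put $\beta=1/(1+\nu)$ and $s^2=\sum_{i=1}^\ell\beta^{2i}$. For $i\le\ell$ we have $\beta^i\ge(1+1/\ell)^{-\ell}>1/3$, so $s\ge\sqrt\ell/3$. Solving \eqref{eq:ar} and applying the Cauchy--Schwarz inequality to the error terms gives, on $\mathcal Q$,
\[
u_\ell=Z+O(s\sqrt\ell\,\rho^2),\qquad Z=\beta^\ell u_0+h\sum_{j=1}^\ell\beta^{\ell+1-j}\ip{\xi_{T+j}}{\A Y}.
\]
Under our conditioning, $Z$ is Gaussian with standard deviation $hs\|\A Y\|$. A tangent matrix has rank at most $2r$, so $\|\A Y\|\ge\sqrt\mu$.

We also need a bound on $u_\ell$ that retains the factor $\sqrt\mu$. Let $\mathcal Q'$ be the part of $\mathcal Q$ on which
\[
\|D_{T+\ell}\|<h\sqrt{\mu\ell}/(12K_0).
\]
Since $1/\mu\le\Lambda$, the bound $\Lambda^{-2}+O(\ell h^{1/4})+O(1/\ell)$ holds for $\PP(\mathcal Q'^c)$ as well. We take the fixed power $\ell$ large enough that \eqref{eq:Q} holds for $\mathcal Q'$. It then suffices to bound the conditional probability of $\mathcal Q'$ in place of $\mathcal Q$.

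On $\mathcal Q'$, inequality \eqref{eq:M} gives $|u_\ell|<hs\sqrt\mu/4$. For large $a_2$, the error term $O(s\sqrt\ell\,h^{3/2})$ is also at most $hs\sqrt\mu/4$. Thus $|Z|$ is less than half its standard deviation on $\mathcal Q'$. Whatever the mean of $Z$, this has probability at most $1/\sqrt{2\pi}<1/2$. Hence $\PP(\mathcal D)\le2\PP(\mathcal Q'^c)\le6\Lambda^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We compare Algorithm~\ref{alg} with the forward process. Given $T,\xi_1,\dots,\xi_T$, the vector $b_0$ is Gaussian with covariance $\sigma^2I$ in both, and the two means differ by $h(\xi_1+\dots+\xi_T)$. The total variation distance between the two laws of $(T,\xi_1,\dots,\xi_T,b_0)$ is therefore at most
\[
\frac h\sigma\,\EE\|\xi_1+\dots+\xi_T\|\le\frac{h\sqrt{Np}}\sigma\le\Lambda^{-2}.
\]
In both processes, the trajectory up to time $T$ is the same function of these variables.

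Combine this with \eqref{eq:Q} and Propositions~\ref{prop:margin} and~\ref{prop:window}. With probability at least $1-11\Lambda^{-2}\ge1-\delta$, the run of Algorithm~\ref{alg} has four properties: $\mathcal E_T$ holds, $\|D_T\|\le\rho$, $b_T=b\notin\mathcal B$, and $\mathcal D$ does not occur. Fix such a run. All its iterates form bounded pairs with their data.

Suppose that step $T$ is a projection step. Proposition~\ref{prop:short} gives a deficient point $U'$ for $b$ with $\|U_T-U'\|\le2\theta$. Thus $J_b(U_T)\le J_b(U')+4R\theta\le J_b(U')+\eta$. Step~2 consists of projection steps, and Proposition~\ref{prop:finishdef} applies to them.

Suppose instead that step $T$ is a DC step. Then $\lambda_r(U_T)\ge\theta/2$. Since $\mathcal D$ does not occur, \eqref{eq:M} gives $\mathcal H_{U_T,b}(X,X)\ge\omega\|X\|^2$ on $\mathcal T_{U_T}$, with $\omega=1/(\Lambda\ell)$. By \eqref{eq:relerr}, $\|\grad J_b(U_T)\|=O(\rho)$, which is at most $\omega^2/K_1$ for large $a_2$. Step~2 consists of DC steps, and Proposition~\ref{prop:finishfull} applies to them.

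Finally, fix $a_2$. The parameters were chosen in the order $a_1$, $\ell$, $a_2$, and every exponent is an absolute constant. In both cases, the growth constant, its radius of validity and the relative decrease per step are bounded below by a fixed negative power of $\Lambda$. This proves (1). Together with $T\le\Lambda^{a_2}$ and Proposition~\ref{prop:inner}, it proves (3). A limit of rank less than $r$ occurs only in the first case, which gives (2). \qed

\section{Conclusion}

For the RCLSSDP with a restricted injective measurement map, finding a local minimizer is NP-hard in the worst case. It takes polynomially many operations per digit, with high probability, once the data carry Gaussian noise of inverse polynomial size. The algorithm uses the inexact proximal DC step of \cite{DSY}, a projection step at nearly rank deficient iterates, and a random drift of the data. It never computes a Hessian. If the noisy instance has no spurious local minimizers, the same bound holds for global minimization, with no strict saddle assumption.

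The result has limits. The exponents produced by the proof are large, and we report no numerical experiments. Operations are counted in exact arithmetic, and rounding errors are not analyzed. We do not know whether Assumption~\ref{ass} can be removed without adding a ridge term, or whether the DC algorithm with fixed data also has polynomial smoothed complexity.

\end{document}
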